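\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Geo}{Geo}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathsf X}
\newcommand{\di}{\mathsf d}
\newcommand{\m}{\mathfrak m}
\newcommand{\p}{\mathtt p}
\newcommand{\de}{\,\mathrm d}
\newcommand{\Prob}{\mathscr P}
\newcommand{\G}{\mathscr G_\omega}
\newcommand{\MCP}{\mathsf{MCP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Locally-uniform non-branching does not guarantee\\ optimal transport maps for the distance cost}
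\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Magnabosco and Schultz proved that optimal transport maps for the cost $\di^2$ exist in locally-uniformly non-branching spaces, when the first marginal is densely scattered. We show that this theorem has no analogue for Monge's cost $\di$. We work on a closed manifold of dimension at least two, in the $C^{1,\omega}$-closure of the smooth Riemannian metrics, where $\omega$ is any concave modulus with $\omega(r)/r\to\infty$ as $r\to0$. A generic metric in this class is locally-uniformly non-branching. For any two distinct absolutely continuous marginals, we prove that the locally-uniformly non-branching metrics with no optimal map for the cost $\di$ are dense, and that they are generic if the second density is positive. We also prove that, for a generic metric, every non-atomic first marginal has a target for which no optimal map exists. The regularity is sharp: for $C^{1,1}$ metrics, optimal maps from absolutely continuous measures are known to exist.
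\end{abstract}

\section{Introduction}

Let $(\X,\di)$ be a compact metric space, let $\mu,\nu\in\Prob(\X)$ and let $p\geq1$. The Monge problem with cost $\di^p$ is
\begin{equation}\label{M}
\inf\left\{\int \di^p(x,T(x))\de\mu(x)\ :\ T\colon\X\to\X\text{ Borel},\ T_\#\mu=\nu\right\},\tag{M}
\end{equation}
and its minimisers are the optimal transport maps. Kantorovich's relaxation replaces maps by the set $\mathsf{Adm}(\mu,\nu)$ of measures on $\X\times\X$ with marginals $\mu$ and $\nu$:
\begin{equation}\label{K}
\min\left\{\int\di^p(x,y)\de\pi(x,y)\ :\ \pi\in\mathsf{Adm}(\mu,\nu)\right\}.\tag{K}
\end{equation}
Problem \eqref{K} always has solutions, the optimal plans. If $\mu$ has no atoms, the two problems have the same value \cite{Pra07}. In that case \eqref{M} is solvable exactly when some optimal plan is induced by a map, that is, has the form $(\id,T)_\#\mu$.

For $p=2$ and absolutely continuous $\mu$, optimal maps exist in Euclidean spaces \cite{Bre91}, on Riemannian manifolds \cite{McC01}, and in non-branching spaces whose reference measure does not contract too much along geodesics \cite{Gig12,CH15,Kel17}. Li, Magnabosco and Schultz \cite{LMS24} found a criterion that requires no control of this contraction. They proved that the optimal map for $\di^2$ exists and is unique if the space is \emph{locally-uniformly non-branching} (Definition \ref{def:LUNB}) and $\mu$ is \emph{densely scattered}. The latter means that $\mu$ is doubling on its support and that geodesic cones have positive lower density at $\mu$-almost every vertex.

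For Monge's original exponent $p=1$ uniqueness fails already on the line, but existence is known in many of the same settings. For absolutely continuous $\mu$, it holds in Euclidean spaces \cite{EG99,TW01,CFM02,AP03}, in finite-dimensional normed spaces \cite{CDP11} and on Riemannian manifolds \cite{FM02}. Bianchini and Cavalletti \cite{BC13} proved it in non-branching spaces with the measure contraction property $\MCP(K,N)$; see also \cite{Cav14}. In finite dimension these results cover both classes of locally-uniformly non-branching spaces exhibited in \cite{LMS24}, namely Alexandrov spaces and smooth strictly convex normed spaces. It is therefore natural to ask whether the existence statement of \cite{LMS24} extends to $p=1$, possibly under a stronger assumption on $\mu$.

We answer this question in the negative. Throughout the paper, $M$ is a closed connected smooth manifold of dimension $n\geq2$ and $\m$ is a smooth positive volume measure on $M$. We fix a continuous, concave, increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and
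\begin{equation}\label{eq:omega}
\lim_{r\to0}\frac{\omega(r)}{r}=\infty .
\end{equation}
Let $\G$ be the set of Riemannian metrics on $M$ that are limits of smooth ones in the $C^{1,\omega}$ norm $\|\cdot\|_{1,\omega}$, defined through a finite atlas. It is an open subset of a Banach space, so its residual subsets are dense. We write $\di_g$, or just $\di$, for the distance of $g$.

In Section \ref{sec:2} we show that existence can be destroyed for every pair of distinct densities.

\begin{theorem}\label{thm:main1}
Let $\mu=f_0\m$ and $\nu=f_1\m$ be distinct probability measures on $M$, and let $p=1$.
\begin{itemize}
\item[(i)] For a residual set of $g\in\G$, the space $(M,\di_g)$ is locally-uniformly non-branching and \eqref{K} has exactly one solution. This solution is
\begin{equation}\label{eq:plan}
\pi=(\id,\id)_\#(\mu\wedge\nu)+(\id,S)_\#(\mu-\nu)^+
\end{equation}
for some Borel map $S$, and \eqref{M} is solvable if and only if $\m(\{0<f_1<f_0\})=0$. In particular, \eqref{M} has no solution if $f_1>0$ almost everywhere.
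\item[(ii)] Every smooth metric $g_0$ is a limit in $\G$ of metrics $g$, conformal to $g_0$, such that $(M,\di_g)$ is locally-uniformly non-branching and \eqref{M} has no solution.
\end{itemize}
\end{theorem}

Formula \eqref{eq:plan} is the structure that Gangbo and McCann \cite{GM96} found for strictly concave functions of the Euclidean distance. Here it is produced by a geodesic distance.

Condition \eqref{eq:omega} is sharp. If it fails, then $C^{1,\omega}=C^{1,1}$. A $C^{1,1}$ metric is non-branching, since its geodesic equation has Lipschitz coefficients. By mollification, it is also a uniform limit of smooth metrics with uniformly bounded curvature, so its volume satisfies $\MCP(K,n)$ for some $K$ \cite{Oht07}. The theorem of \cite{BC13} recalled above then solves \eqref{M} for every $\mu\ll\m$.

Theorem \ref{thm:main1} leaves open the possibility that the volume is the wrong reference measure, and that some other class of first marginals behaves well. In Section \ref{sec:3} we exclude this. Let $I(y)$ denote the set of interior points of minimising geodesics that start at $y$.

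\begin{theorem}\label{thm:main2}
For a residual set of $g\in\G$, the space $(M,\di_g)$ is locally-uniformly non-branching and has the following property. For every $\mu\in\Prob(M)$ there is a residual set of points $y\in M$ such that
\begin{itemize}
\item[(i)] $\mu(I(y))=0$;
\item[(ii)] for $p=1$ and $\nu=\frac12(\mu+\delta_y)$, the optimal plan is unique and is not induced by a map. In particular, if $\mu$ has no atoms, \eqref{M} has no solution.
\end{itemize}
\end{theorem}

Hence no condition on the first marginal can give the theorem of \cite{LMS24} for $p=1$, unless it is empty on these spaces. Statement (i) says that the cut locus of a generic point has full measure, whatever the measure. It follows that no reference measure of full support satisfies the contraction hypotheses of \cite{CH15,Kel17}, although optimal maps from absolutely continuous measures exist for every $p>1$ (Corollary \ref{cor:final}).

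The closest earlier negative results that we know are the following. Ambrosio and Pratelli \cite{AP03} showed that \eqref{M} with $p=1$ can be unsolvable in the Euclidean plane for singular first marginals of dimension larger than one. In \cite{AKP04} there is a family of disjoint segments in $\R^3$ along which Lebesgue measure disintegrates into atoms, but these segments are not transport rays. Zamfirescu \cite{Zam82} proved that, on a generic convex surface, a generic point is interior to no geodesic; there, however, all cut loci have zero area \cite{OS94}. We know of no earlier $C^1$ Riemannian metric for which \eqref{M} with $p=1$ is unsolvable between smooth positive densities.

Both proofs perturb a smooth metric by a conformal factor that oscillates at a small scale $r$ and has size a large multiple of $r^2$. By \eqref{eq:omega}, such a factor can be small in $C^{1,\omega}$. Moving a geodesic sideways by $r$ costs only $O(r^2)$, so the factor still forces geodesics into thin channels. Perturbations that minimisers must avoid, and Baire arguments for minimising measures, are familiar from Aubry--Mather theory \cite{Mat88,Man96}. We use optimality for $p=1$ through the Kantorovich--Rubinstein theorem, see \cite[Chapter 5]{Vil09}.

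\begin{prop}\label{prop:KR}
Let $(\X,\di)$ be compact and $p=1$. For a $1$-Lipschitz function $u$, set
\[
\Gamma_u:=\{(x,y):u(y)-u(x)=\di(x,y)\}.
\]
There is a $1$-Lipschitz $u$ such that some $\pi\in\mathsf{Adm}(\mu,\nu)$ is concentrated on $\Gamma_u$. For any such $u$, called a potential, the optimal plans are exactly the admissible plans concentrated on $\Gamma_u$.
\end{prop}

\section{Proof of Theorem \ref{thm:main1}}\label{sec:2}

Geodesics are always length minimising and have constant speed, and $\Geo(g)$ is the set of those defined on $[0,1]$. Geodesics of a $C^1$ metric are $C^2$ and solve the geodesic equation \cite[Section 2.1]{SS18}. By the Arzel\`a--Ascoli theorem, this gives the following compactness property.
\begin{itemize}
\item[\textbf{[C]}] If $g_k\to g$ in $C^1$ and $\gamma_k\in\Geo(g_k)$, then a subsequence of $(\gamma_k)$ converges in $C^1$ to an element of $\Geo(g)$.
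\end{itemize}
Since $\omega$ is concave and increasing, $\min\{r,s\}\leq\frac{r}{\omega(r)}\omega(s)$. Hence, for a smooth function $h$ and $0<r\leq1$,
\begin{equation}\label{eq:interp}
\|h\|_{C^1}\leq Br,\quad\|h\|_{C^2}\leq B\qquad\Longrightarrow\qquad\|h\|_{1,\omega}\leq CB\frac{r}{\omega(r)}.
\end{equation}

We first check that the hypothesis of \cite{LMS24} holds generically.

\begin{definition}\label{def:LUNB}
Following \cite{LMS24}, a Polish metric space is \emph{locally-uniformly non-branching} if, whenever $y\neq z$ and $\di(x,y)=\di(x,z)$, one can find $r,\rho>0$ such that for all $x'\in B_r(x)$, $y'\in B_r(y)$, $z'\in B_r(z)$ some geodesic $\gamma\colon[0,1]\to\X$ from $x'$ to $y'$ satisfies
\begin{equation}\label{eq:LUNB}
\liminf_{t\downarrow0}\frac{\di(\gamma(t),z')-\di(x',z')}{t}\geq-(1-\rho)\di(x',y').
\end{equation}
We say that $g\in\G$ satisfies \textbf{[U]} if any two elements of $\Geo(g)$ with the same initial point and velocity coincide.
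\end{definition}

\begin{prop}\label{prop:U}
The metrics satisfying \textbf{[U]} form a $G_\delta$ subset of $\G$ that contains all smooth metrics. If $g$ satisfies \textbf{[U]}, then $(M,\di_g)$ is locally-uniformly non-branching. Moreover, for $p>1$, $\mu\ll\m$ and any $\nu$, the optimal plan is then unique and induced by a map.
\end{prop}

\begin{proof}
Fix a background distance on $M$. By \textbf{[C]}, the metrics having two geodesics with the same initial data and at uniform distance at least $1/j$ form a closed set. These sets contain no smooth metric, and \textbf{[U]} fails exactly on their union.

We need a first variation inequality. Let $\sigma_k\in\Geo(g)$ end at $z$ and converge in $C^1$ to a non-constant geodesic $\sigma$ with unit initial direction $\xi$, and let $x_k\to\sigma(0)$. In a chart around $\sigma(0)$, put $v_k=x_k-\sigma_k(0)$. Then
\begin{equation}\label{eq:firstvar}
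\di(x_k,z)\leq\di(\sigma_k(0),z)-\langle\xi,v_k\rangle+o(|v_k|).
\end{equation}
Indeed, take a cut-off $\zeta$ supported near $0$ with $\zeta(0)=1$. The length of $\sigma_k+\zeta v$ is a $C^1$ function of $v$, and its differential is jointly continuous in $v$ and in the curve, for the $C^1$ topology. At $\sigma$ and $v=0$ this differential is $-\langle\xi,\cdot\rangle$, by the geodesic equation.

Let $\gamma$ start at $x'\neq z'$, and choose $t_k\downarrow0$ realising the lower limit in \eqref{eq:LUNB}. Apply \eqref{eq:firstvar} with $x_k=x'$ to a convergent subsequence of geodesics from $\gamma(t_k)$ to $z'$. We find that the lower limit is at least $-\langle\dot\gamma(0),\xi\rangle$, where $\xi$ is the initial direction of a geodesic from $x'$ to $z'$. So, if Definition \ref{def:LUNB} fails at $(x,y,z)$, there are triples $(x',y',z')\to(x,y,z)$ and geodesics from $x'$ to $y'$ and to $z'$ whose angle tends to zero. By \textbf{[C]} we obtain geodesics from $x$ to $y$ and to $z$ with the same initial velocity, contradicting \textbf{[U]}.

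The last assertion follows by McCann's argument \cite{McC01}. Kantorovich duality gives Lipschitz functions with $\varphi(x)+\psi(y)\leq\di^p(x,y)$, with equality on the support of every optimal plan. Suppose that equality holds at $(x,y)$, that $\varphi$ is differentiable at $x$, and that $\sigma\in\Geo(g)$ joins $x$ to $y$. Then $\nabla\varphi(x)=-p|\dot\sigma(0)|^{p-2}\dot\sigma(0)$ if $y\neq x$, by \eqref{eq:firstvar}, and $\nabla\varphi(x)=0$ if $y=x$. By \textbf{[U]}, $y$ is determined by $x$, and Rademacher's theorem concludes the proof.
\end{proof}

\begin{definition}
Let $u$ be $1$-Lipschitz. A \emph{ray} is a unit speed curve $\sigma$, defined on a compact interval, with $u(\sigma(t))=t$ for all $t$. The \emph{excess} of a curve $\alpha$ from $x$ to $y$ is
\[
\exc(\alpha):=\Len(\alpha)-u(y)+u(x).
\]
\end{definition}

The excess is non-negative and additive under concatenation. Rays are geodesics, and a geodesic joining a pair in $\Gamma_u$ can be parametrised as a ray. If $u$ is differentiable at $x$, every ray starting at $x$ has initial velocity $\nabla u(x)$. We also note that, if $v$ is smooth with $|\nabla v|=1$ near a unit speed curve $\alpha$ from $x$ to $y$, then
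\begin{equation}\label{eq:calib}
\Len(\alpha)-v(y)+v(x)=\frac12\int|\dot\alpha-\nabla v|^2\de s .
\end{equation}

The next lemma extends the classical Lipschitz estimate for ray directions \cite{EG99,FM02} to curves of small excess. For a smooth metric, $D$ denotes the Sasaki distance on the unit tangent bundle. The geodesic flow is Lipschitz for $D$ on bounded time intervals.

\begin{lemma}\label{lem:rays}
Let $g$ be smooth and $0<\tau<\inj(g)/2$. There is $C=C(g,\tau)$ such that the following holds for every $1$-Lipschitz $u$. In (a) and (b), $\sigma$ is a ray on $[t-\tau,t+\tau]$ and $x$ is a point with $\varrho:=\di(x,\sigma(t))\leq\tau/4$.
\begin{itemize}
\item[(a)] The geodesics from $\sigma(t-\tau)$ to $x$ and from $x$ to $\sigma(t+\tau)$ have excess at most $C\varrho^2$.
\item[(b)] If $\alpha\colon[0,l]\to M$ is a unit speed curve with $\alpha(0)=x$ and $l\leq\tau/4$, then
\[
\di(\alpha(l),\sigma(t+l))\leq C\big(\varrho+\sqrt{l\exc(\alpha)}\big).
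\]
If $\alpha$ is a geodesic and $l=\tau/4$, then also $D(\dot\alpha(0),\dot\sigma(t))\leq C\big(\varrho+\sqrt{\exc(\alpha)}\big)$.
\item[(c)] Two rays on $[t-\tau,t+\tau]$ satisfy $D(\dot\sigma(t),\dot\sigma'(t))\leq C\di(\sigma(t),\sigma'(t))$. For $0<r\leq1$, a family of rays on $[t-2\tau,t+2\tau]$ whose points $\sigma(t)$ are $r$-separated has at most $Cr^{1-n}$ members.
\end{itemize}
\end{lemma}

\begin{proof}
The functions
\[
u^+:=t-\tau+\di(\sigma(t-\tau),\cdot),\qquad u^-:=t+\tau-\di(\cdot,\sigma(t+\tau))
\]
satisfy $u^-\leq u\leq u^+$ and agree at $\sigma(t)$. They are smooth on $\overline B_{\tau/2}(\sigma(t))$, with bounds depending only on $g$ and $\tau$. Hence $u^+(x)-u^-(x)\leq C\varrho^2$. The excesses in (a) are $u^+(x)-u(x)$ and $u(x)-u^-(x)$, so (a) follows.

The curve in (b) stays in this ball. Put $w=\dot\alpha-\nabla u^+$. By \eqref{eq:calib} and (a),
\[
\frac12\int_0^l|w|^2\de s=l-u^+(\alpha(l))+u^+(x)\leq\exc(\alpha)+C\varrho^2 .
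\]
Since $\sigma$ is an integral curve of $\nabla u^+$, Gr\"onwall's lemma gives $\di(\alpha(l),\sigma(t+l))\leq C(\varrho+\int|w|)$. The first estimate follows by Cauchy--Schwarz. If $\alpha$ is a geodesic, the covariant derivative of $w$ is $-\nabla^2u^+\dot\alpha=-\nabla^2u^+w$. For $l=\tau/4$ this yields $|w(0)|^2\leq C\int|w|^2$. The second estimate follows, because $\nabla u^+$ is Lipschitz and equals $\dot\sigma(t)$ at $\sigma(t)$.

The first claim in (c) follows from (b) if the two points are within $\tau/4$, and is trivial otherwise. Together with the Lipschitz property of the geodesic flow, it shows that distinct members of the family satisfy $\di(\sigma(s),\sigma'(s))\geq r/C$ for all $s\in[t,t+\tau]$. Any two rays also satisfy $\di(\sigma(s),\sigma'(s'))\geq|s-s'|$. So the points $\sigma(t+jr)$, with $\sigma$ in the family and $j$ an integer in $[0,\tau/r]$, are $r/C$-separated. There are at most $Cr^{-n}$ such points, which proves the second claim.
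\end{proof}

We now fix $\mu,\nu\in\Prob(M)$ and take $p=1$. We write $\p_i$ and $\p_{ij}=(\p_i,\p_j)$ for the coordinate projections of $M^3$. Our aim is to show that, generically, optimal transport does not pass through any absolutely continuous distribution of intermediate points.

\begin{definition}\label{def:passage}
Let $U\subset M$ be open. A \emph{passage through $U$} for the metric $g$ is a non-zero finite measure $\lambda$ on $M^3$ such that
\begin{itemize}
\item $(\p_{13})_\#\lambda\ll\pi$ for some optimal plan $\pi$, and $(\p_2)_\#\lambda\ll\m$;
\item $\lambda$-almost every $(x,q,y)$ satisfies $q\in U\setminus\{x,y\}$ and $\di(x,q)+\di(q,y)=\di(x,y)$.
\end{itemize}
For a compact set $K$ and $\delta>0$, let $\Theta_{K,\delta}(g)$ be the supremum of $\lambda(M^3)$ over all measures $\lambda$ such that $(\p_{13})_\#\lambda\leq\pi$ for some optimal plan $\pi$, $(\p_2)_\#\lambda\leq\m$, and $\lambda$ is concentrated on the triples with
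\begin{equation}\label{eq:triples}
q\in K,\qquad\di(x,q)\geq\delta,\qquad\di(q,y)\geq\delta,\qquad\di(x,q)+\di(q,y)=\di(x,y).
\end{equation}
\end{definition}

There is no passage through $U$ if and only if $\Theta_{K,\delta}(g)=0$ for all compact $K\subset U$ and all $\delta>0$. Indeed, a passage can be restricted to the triples where \eqref{eq:triples} holds and both Radon--Nikodym densities are at most $N$, and then divided by $N$. For suitable $K,\delta,N$ the result is non-zero. The converse is immediate.

Moreover, $\Theta_{K,\delta}$ is upper semicontinuous in $(g,\mu,\nu)$, for weak convergence of the marginals. This is because optimality, the two inequalities between measures, and concentration on \eqref{eq:triples} all pass to weak limits when the distances converge uniformly.

\begin{lemma}\label{lem:walls}
Let $g$ be smooth, let $K$ be a compact subset of an open set $U$, and let $\delta,\varepsilon>0$. For all small $r>0$ there are non-negative $h_r\in C_c^\infty(U)$ such that $\|h_r\|_{1,\omega}\to0$ as $r\to0$ and the metrics $g_r:=(1+h_r)^2g$ satisfy $\Theta_{K,\delta}(g_r)\leq7\varepsilon$.
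\end{lemma}

\begin{proof}
We place thin walls along level sets of a potential and pierce them along finitely many rays. Most of the mass will have to cross the walls through the holes.

Metric notions refer to $g$ unless we say otherwise, and $\di_r$ is the distance of $g_r$. Let $u$ be a potential for $g$. Decreasing $\delta$ only increases $\Theta_{K,\delta}$, so we may assume that $\delta<\inj(g)$ and that the closed $\delta$-neighbourhood of $K$ lies in $U$. Put $b=\delta/10$. Choose a translate $A$ of $b\mathbb Z$ with $(\mu+\nu+\m)(u^{-1}(A))=0$, and then $0<\tau<b/10$ such that
\begin{equation}\label{eq:W}
(\mu+\nu+\m)(W)\leq\varepsilon,\qquad W:=\{x:\dist(u(x),A)\leq2\tau\}.
\end{equation}
Below, $C$ depends only on $g,\m,\delta,\tau$. We will choose a large $\Lambda\geq1$ and then a small $\kappa\in(0,1)$, with
\[
\ell:=\kappa^2/\Lambda\leq\tau/12 .
\]
Both are independent of $r$, and $r$ is always small in terms of all the other parameters.

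\textbf{Step 1}: the perturbation. For $a\in A$, let $\mathscr H_a$ be a maximal family of rays on $[a-2\tau,a+2\tau]$ whose points $\sigma(a)$ are $r$-separated. At most $C$ of these families are non-empty, and each has at most $Cr^{1-n}$ members by Lemma \ref{lem:rays}(c). Let $H$ be the union of the images of all these rays, and set
\[
F:=\{x:\ \di(x,K)\leq\delta/2,\quad\dist(u(x),A)\leq\ell,\quad\di(x,H)\geq\kappa r\}.
\]
By mollification we find a smooth $\zeta\colon M\to[0,1]$, equal to $1$ on $F$ and supported in the $\kappa r/2$-neighbourhood of $F$, with $|\nabla^j\zeta|\leq C(\kappa r)^{-j}$ for $j=1,2$. Define
\[
h_r:=\frac{\Lambda r^2}{\ell}\,\zeta .
\]
Then $h_r=0$ on $H$ and $\supp h_r\subset U\cap\{\dist(u,A)\leq3\ell/2\}$. By \eqref{eq:interp} and \eqref{eq:omega}, $\|h_r\|_{1,\omega}\to0$.

\textbf{Step 2}: the new optimal cost. Let $\sigma$ be a ray from $x$ to $y$. Suppose that $a\in A$ and $[a-2\tau,a+2\tau]\subset[u(x),u(y)]$. By maximality, some $\sigma'\in\mathscr H_a$ has $\di(\sigma(a),\sigma'(a))\leq r$, and then $\di(\sigma(a\pm\tau),\sigma'(a\pm\tau))\leq Cr$ by Lemma \ref{lem:rays}(c). Replace $\sigma|_{[a-2\tau,a+2\tau]}$ by the broken geodesic
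\[
\sigma(a-2\tau)\ \longrightarrow\ \sigma'(a-\tau)\ \longrightarrow\ \sigma'(a+\tau)\ \longrightarrow\ \sigma(a+2\tau).
\]
The middle piece is a ray contained in $H$. By Lemma \ref{lem:rays}(a), the outer pieces have excess at most $Cr^2$, so along them $\tau-Cr^2\leq|u-a|\leq2\tau+Cr^2$. Thus $h_r$ vanishes on all three pieces, and the length has increased by at most $Cr^2$. We make this replacement at every such level $a$.

If $\sigma$ meets $\{|u-a|\leq2\ell\}$ for one of the remaining levels $a\in A$, then $u(x)$ or $u(y)$ is within $2\tau$ of $a$. Such a level contributes at most $4\ell\cdot\Lambda r^2/\ell$ to the integral of $h_r$. Therefore
\[
\di_r(x,y)\leq\di(x,y)+r^2\big(C+4\Lambda\,\mathbf 1_W(x)+4\Lambda\,\mathbf 1_W(y)\big)\qquad\text{for }(x,y)\in\Gamma_u .
\]
Fix $\Lambda\geq C/\varepsilon$ and integrate against an optimal plan for $g$. By \eqref{eq:W}, the optimal cost for $g_r$ is at most $\int u\de(\nu-\mu)+5\varepsilon\Lambda r^2$. Now $\di_r(x,y)-u(y)+u(x)\geq0$ for all $x,y$. By Markov's inequality, every optimal plan for $g_r$ gives mass at least $1-5\varepsilon$ to the pairs with
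\begin{equation}\label{eq:good}
\di_r(x,y)-u(y)+u(x)\leq\Lambda r^2 .
\end{equation}

\textbf{Step 3}: geodesics go through the holes. Let $Q$ be the set of points $q\notin W$ that belong to a triple $(x,q,y)$ satisfying \eqref{eq:triples} for $\di_r$, together with \eqref{eq:good}. By Step 2 and \eqref{eq:W}, it suffices to cover $Q$ by a Borel set of $\m$-measure at most $\varepsilon$.

Given such a triple, let $\gamma$ be a $g_r$-geodesic from $x$ to $y$ through $q$. Parametrise it by $g$-arclength, with $\gamma(u(q))=q$. Inequality \eqref{eq:good} reads
\begin{equation}\label{eq:budget}
\exc(\gamma)+\int h_r(\gamma(s))\de s\leq\Lambda r^2 .
\end{equation}
In particular $|u(\gamma(s))-s|\leq\Lambda r^2$ for all $s$. Let $a\in A$ be such that $a+2\tau<u(q)<a+b-2\tau$. The curve $\gamma$ is defined on $[a-b,a+2b]$, and on this interval it stays within $\delta/2$ of $K$.

The arc $\gamma([a-\frac34\ell,a+\frac34\ell])$ cannot lie in $F$, since it would then contribute $\frac32\Lambda r^2$ to \eqref{eq:budget}. So one of its points $\gamma(s)$ is within $\kappa r$ of $H$. Comparing the values of $u$, we find $\sigma\in\mathscr H_a$ with $\di(\gamma(s),\sigma(s))\leq3\kappa r$. Put $s_1=a+2\ell$ and $s_2=a+b-2\ell$. Lemma \ref{lem:rays}(b), applied to $\gamma|_{[s,s_1]}$, gives
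\begin{equation}\label{eq:hole1}
\di(\gamma(s_1),\sigma(s_1))\leq C\big(\kappa r+\sqrt{\ell\Lambda}\,r\big)\leq C\kappa r .
\end{equation}
Reversing all curves and replacing $u$ by $-u$, we find in the same way $\sigma'\in\mathscr H_{a+b}$ with
\begin{equation}\label{eq:hole2}
\di(\gamma(s_2),\sigma'(s_2))\leq C\kappa r .
\end{equation}

\textbf{Step 4}: counting tubes. The arc $\gamma|_{[s_1,s_2]}$ contains $q$ and avoids $\supp h_r$, so it solves the geodesic equation of $g$. It is shorter than $\inj(g)/10$, hence it is the unique $g$-geodesic between its endpoints. Such geodesics depend on their endpoints in a Lipschitz way. By \eqref{eq:hole1} and \eqref{eq:hole2}, $q$ lies in the $C\kappa r$-neighbourhood of the geodesic from $\sigma(s_1)$ to $\sigma'(s_2)$. This tube has measure at most $C(\kappa r)^{n-1}$.

It remains to count the pairs $(\sigma,\sigma')$ that occur. By the second estimate in Lemma \ref{lem:rays}(b),
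\[
D(\dot\gamma(s_1),\dot\sigma(s_1))+D(\dot\gamma(s_2),\dot\sigma'(s_2))\leq C\sqrt\Lambda\,r .
\]
Since the geodesic flow is Lipschitz, $\sigma'(a+b)$ lies within $C\sqrt\Lambda\,r$ of $\exp(b\dot\sigma(a))$. The points $\sigma'(a+b)$ are $r$-separated, so each $\sigma$ is paired with at most $C\Lambda^{n/2}$ rays $\sigma'$. Thus $Q$ is covered by tubes of total measure at most
\[
Cr^{1-n}\cdot\Lambda^{n/2}\cdot(\kappa r)^{n-1}=C\Lambda^{n/2}\kappa^{n-1}.
\]
Since $n\geq2$ and $\Lambda$ was fixed independently of $\kappa$, this is at most $\varepsilon$ for small $\kappa$.
\end{proof}

\begin{prop}\label{prop:nopassage}
Let $\mu,\nu\in\Prob(M)$.
\begin{itemize}
\item[(i)] The metrics that satisfy \textbf{[U]} and have no passage through $M$ are residual in $\G$.
\item[(ii)] Let $g_0$ be smooth and $U$ open. Arbitrarily close to $g_0$ in $\G$ there are conformal metrics that equal $g_0$ outside $U$, satisfy \textbf{[U]}, and have no passage through $U$.
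\end{itemize}
\end{prop}

\begin{proof}
The sets $\{\Theta_{M,1/j}<1/j\}$ are open by upper semicontinuity, and dense by Lemma \ref{lem:walls}. On their intersection $\Theta_{M,\delta}=0$ for every $\delta$. Together with Proposition \ref{prop:U}, this proves (i).

For (ii), let $\mathscr B$ be the closure of $C_c^\infty(U)$ in $C^{1,\omega}(M)$, and let $K_j$ be a compact exhaustion of $U$. The sets $\{f\in\mathscr B:\Theta_{K_j,1/j}(e^{2f}g_0)<1/j\}$ are open. They are dense, because Lemma \ref{lem:walls} replaces $f\in C_c^\infty(U)$ by $f+\log(1+h_r)\in C_c^\infty(U)$. Condition \textbf{[U]} also defines a dense $G_\delta$ subset of $\mathscr B$, and we conclude by Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
\textbf{Part (i)}. Let $g$ satisfy \textbf{[U]} and have no passage through $M$. Let $u$ be a potential, $\pi$ an optimal plan, and $\hat\pi$ the restriction of $\pi$ to $\{x\neq y\}$. Denote the marginals of $\hat\pi$ by $\hat\mu,\hat\nu$, and disintegrate
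\[
\hat\pi=\int\delta_x\otimes\hat\pi_x\de\hat\mu(x)=\int\hat\pi^y\otimes\delta_y\de\hat\nu(y).
\]

We claim that $\hat\mu\wedge\hat\nu=0$. Otherwise the measure
\[
\lambda:=\int\hat\pi^q\otimes\delta_q\otimes\hat\pi_q\de(\hat\mu\wedge\hat\nu)(q)
\]
is non-zero, and $(\p_{12})_\#\lambda$ and $(\p_{23})_\#\lambda$ are both at most $\hat\pi$. For $\lambda$-almost every $(x,q,y)$ we have $q\notin\{x,y\}$ and
\[
\di(x,q)+\di(q,y)=u(y)-u(x)\leq\di(x,y),
\]
so equality holds. The measure
\[
\tilde\pi:=\pi+\tfrac12\big((\p_{13})_\#\lambda+(\p_{22})_\#\lambda-(\p_{12})_\#\lambda-(\p_{23})_\#\lambda\big)
\]
is an admissible plan concentrated on $\Gamma_u$, hence it is optimal. Since $(\p_{13})_\#\lambda\leq2\tilde\pi$ and $(\p_2)_\#\lambda\leq\mu$, the measure $\lambda$ is a passage. This contradiction proves the claim. As $\hat\mu-\hat\nu=\mu-\nu$, it follows that $\hat\mu=(\mu-\nu)^+$ and that $\pi-\hat\pi=(\id,\id)_\#(\mu\wedge\nu)$.

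Next, consider $\lambda':=\int\delta_x\otimes\hat\pi_x\otimes\hat\pi_x\de\hat\mu(x)$. For $\lambda'$-almost every $(x,q,y)$, the potential is differentiable at $x$, so rays from $x$ to $q$ and to $y$ have the same initial velocity. By \textbf{[U]}, the shorter is contained in the longer. Since $(\p_2)_\#\lambda'\leq\nu\ll\m$, the restriction of $\lambda'$ to $\{\di(x,q)<\di(x,y)\}$ is a passage unless it vanishes. So it vanishes, and by symmetry $q=y$ for $\lambda'$-almost every triple. Thus $\hat\pi_x=\delta_{S(x)}$ for a Borel map $S$, which proves \eqref{eq:plan}.

The average of two optimal plans must again have the form \eqref{eq:plan}, so the optimal plan is unique. Finally, $S(x)\neq x$ for $\hat\mu$-almost every $x$. Therefore $\pi$ is induced by a map exactly when $\mu\wedge\nu$ and $(\mu-\nu)^+$ are mutually singular, that is, when $\m(\{0<f_1<f_0\})=0$.

\textbf{Part (ii)}. Since $\mu\neq\nu$, some compact set has larger $\mu$-measure than $\nu$-measure. A thin open neighbourhood $U$ of it satisfies $\mu(U)>\nu(\overline U)$. Take $g$ as in Proposition \ref{prop:nopassage}(ii) and a potential $u$ for $g$. Suppose that $\pi=(\id,T)_\#\mu$ is optimal.

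By the choice of $U$, the map $T$ sends a subset of $U$ of positive $\mu$-measure outside $\overline U$. By a countable covering and Lusin's theorem, there are a compact set $E\subset U$ with $\mu(E)>0$, a point $z$ and $0<\tau<\inj(g_0)/2$ such that
\[
T(E)\subset B_\tau(z),\qquad B_{20\tau}(z)\cap U=\emptyset,
\]
the map $T$ is continuous on $E$, and every $x\in E$ is a differentiability point of $u$ with $(x,T(x))\in\Gamma_u$. The distances of $g$ and $g_0$ agree on $B_{10\tau}(z)$. The restriction of $u$ to this ball extends to a $1$-Lipschitz function for $g_0$, so Lemma \ref{lem:rays} applies to rays contained in the ball.

Put $a=u(z)-3\tau$. For $x\in E$, the ray $\sigma_x$ from $x$ to $T(x)$ is unique by \textbf{[U]}. Its domain contains $[a-2\tau,a+2\tau]$, and from time $a-2\tau$ on it lies in $B_{10\tau}(z)$. The map $\xi(x):=\dot\sigma_x(a)$ is continuous on $E$, by \textbf{[C]} and uniqueness.

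Suppose that $x\neq q$ in $E$ have $\xi(x)=\xi(q)$. Applying \textbf{[U]} to the reversed rays, we see that $u(x)\neq u(q)$, and that $q$ is an interior point of $\sigma_x$ if $u(x)<u(q)$. Disintegrate $\mu|_E=\int\mu_v\de\eta(v)$ with respect to $\xi$. Restrict $\int\mu_v\otimes\mu_v\de\eta(v)$ to $\{u(x)<u(q)\}$, and push it forward by $(x,q)\mapsto(x,q,T(x))$. The result is a passage through $U$ unless it vanishes. Hence $\eta$-almost every $\mu_v$ is a Dirac mass. After replacing $E$ by a compact subset of positive measure, we may assume that $\xi$ is injective.

We can now write $T(x)=\exp\big(s(\xi(x))\,\xi(x)\big)$ on $E$, where $\exp$ refers to $g_0$ and $s$ is a continuous function on the compact set $\xi(E)$. By Lemma \ref{lem:rays}(c), $\xi(E)$ is covered by $Cr^{1-n}$ balls of radius $Cr$. The oscillation of $s$ on these balls tends to zero uniformly as $r\to0$. The part of $T(E)$ coming from one ball therefore lies within $Cr$ of an arc of length $o(1)$, and has measure $o(r^{n-1})$. So $\m(T(E))=0$. This is impossible, because $\nu(T(E))\geq\mu(E)>0$ and $\nu\ll\m$.
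\end{proof}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:3}

To treat all measures at once, it is not enough to confine geodesics to a set of small volume. We will instead make the geodesics from two nearby points run through disjoint sets.

\begin{definition}\label{def:G}
A closed set $Z\subset TM$, invariant under positive dilations, is a \emph{narrow cone} if every tangent space contains a vector $e\neq0$ with $\pm e\notin Z$. Given a narrow cone $Z$ and numbers $0<a<b<R$, we let $G(g,y)$ be the union of the arcs $\gamma([a,b])$, over all unit speed $g$-geodesics $\gamma\colon[0,R]\to M$ with $\gamma(0)=y$ and $\dot\gamma(0)\in Z$.
\end{definition}

Since $n\geq2$, the cone over a sufficiently small compact subset of a unit sphere bundle is narrow. We fix finitely many narrow cones covering $TM$. Then $I(y)$ is the union of the countably many sets $G(g,y)$ obtained from these cones and from rational $a,b,R$. By \textbf{[C]}, the set $\{(g,y,x):x\in G(g,y)\}$ is closed in $\G\times M\times M$.

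\begin{lemma}\label{lem:blinds}
Fix $Z,a,b,R$, a smooth metric $g$ and $y_0\in M$. There are smooth metrics $g_r\to g$ in $\G$ and points $y_r^\pm\to y_0$, as $r\to0$, such that
\[
G(g_r,y_r^+)\cap G(g_r,y_r^-)=\emptyset\qquad\text{for all small }r .
\]
\end{lemma}

\begin{proof}
The perturbation vanishes on two interlaced families of hypersurfaces, tilted in opposite directions with respect to the geodesics from $y_0$. Each of the two points will select one family. In this proof $\pi$ is the usual constant, and metric notions refer to $g$ unless we say otherwise.

\textbf{Step 1}: the perturbation. Choose $0<a_0<a<b<b_0<R_0<R$ and a unit vector $e\in T_{y_0}M$ with $\pm e\notin Z$. Let $\Omega$ be the complement of $y_0$ and of its cut locus. In polar coordinates $x=\exp(tv)$ around $y_0$, define smooth functions on $\Omega$ by
\[
\rho(x):=t=\di(y_0,x),\qquad\phi(x):=\langle e,v\rangle,\qquad J(x):=|\nabla\phi(x)|^2 .
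\]
Then $\nabla\phi\perp\nabla\rho$, and $J>0$ where $v\neq\pm e$. Let $V$ be the compact set of unit vectors $v\in Z\cap T_{y_0}M$ for which $t\mapsto\exp(tv)$ minimises on $[0,R]$. The set
\[
P:=\{\exp(tv):v\in V,\ a_0\leq t\leq R_0\}
\]
is compact in $\Omega$, and $J\geq J_0$ on $P$ for some $J_0>0$. Take a non-negative $\chi\in C_c^\infty(\Omega)$ that vanishes where $\rho\notin(a_0,b_0)$ and is positive on $P\cap\{a_0<\rho<b_0\}$. With $\Lambda_r:=\sqrt{\omega(r)/r}$, set
\[
h_r:=\Lambda_rr^2\chi\Big(\cos\frac\phi r-\cos\frac\rho R\Big)^2,\qquad g_r:=(1+h_r)^2g .
\]
We have $\Lambda_r\to\infty$, and $\|h_r\|_{1,\omega}\leq C/\Lambda_r$ by \eqref{eq:interp}. Finally, fix $\eta$ with
\begin{equation}\label{eq:eta}
\frac{2\eta(b_0-a_0)}{R}>\frac{\pi^2}{2J_0(R_0-b_0)},
\end{equation}
and let $y_r^\pm:=\exp(\mp\eta re)$. We claim that, for small $r$,
\begin{equation}\label{eq:claim}
G(g_r,y_r^\pm)\subset\{x\in\Omega:\pm\sin(\phi(x)/r)>0\},
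\end{equation}
which proves the lemma. Replacing $e$ by $-e$ changes the sign of $\phi$ and leaves $h_r$ unchanged, so it suffices to treat $y_r^+$.

Suppose that \eqref{eq:claim} fails along a sequence $r\to0$, at points of $\gamma_r([a,b])$, where $\gamma_r$ are $g_r$-geodesics from $y_r^+$ as in Definition \ref{def:G}. By \textbf{[C]} we may assume that $\gamma_r$ converges in $C^1$ to $\gamma(t)=\exp(tv)$, with $v\in V$. For small $r$, a subarc of $\gamma_r$ containing $\gamma_r([a,b])$ can be parametrised as $\alpha_r\colon[a_0,R_0]\to\Omega$ with $\rho(\alpha_r(t))=t$. Then $\alpha_r\to\gamma$ in $C^1([a_0,R_0])$ and, along a subsequence,
\begin{equation}\label{eq:bad}
\sin\big(\phi(\alpha_r(t_r))/r\big)\leq0\qquad\text{for some }t_r\to t_*\in[a,b].
\end{equation}
We write $j(t):=J(\gamma(t))\geq J_0$.

Let $u_r:=\di(y_r^+,\cdot)$. The distance is smooth near $\{y_0\}\times\Omega$, so the first variation formula gives
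\begin{equation}\label{eq:ur}
u_r=\rho+\eta r\phi+O(r^2)\qquad\text{in }C^1\text{ on compact subsets of }\Omega .
\end{equation}
For a curve $\alpha\colon[a_0,R_0]\to\Omega$ near $P$, put $w=\dot\alpha/|\dot\alpha|-\nabla u_r$. Using \eqref{eq:calib}, define
\[
\mathscr E_r(\alpha):=\frac{\Len_{g_r}(\alpha)-u_r(\alpha(R_0))+u_r(\alpha(a_0))}{r^2}
=\frac1{r^2}\int_{a_0}^{R_0}\Big(\frac12|w|^2+h_r(\alpha)\Big)|\dot\alpha|\de t .
\]

\textbf{Step 2}: an upper bound. Define a continuous function $\vartheta_r$ by
\[
\vartheta_r(t)=t/R\quad\text{on }[a_0,b_0],\qquad\dot\vartheta_r=\eta j+k_r\quad\text{on }[b_0,R_0].
\]
Here $k_r$ is a constant with $|k_r|\leq\pi/(R_0-b_0)$, chosen so that $\vartheta_r(R_0)=\phi(\alpha_r(R_0))/r$ modulo $2\pi$. Solve backwards
\[
\dot\beta_r=\nabla\rho+r\dot\vartheta_r\frac{\nabla\phi}{J},\qquad\beta_r(R_0)=\alpha_r(R_0).
\]
For small $r$ the solution exists on $[a_0,R_0]$, and it converges uniformly to $\gamma$. Along it, $\rho=t$ and $\phi/r=\vartheta_r$ modulo $2\pi$, so $h_r$ vanishes on $\beta_r$. Moreover $|\dot\beta_r|=1+O(r^2)$, and \eqref{eq:ur} gives $w=r(\dot\vartheta_r/J-\eta)\nabla\phi+O(r^2)$.

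The $g$-geodesic from $y_r^+$ to $\beta_r(a_0)$ converges in $C^1$ to $\gamma|_{[0,a_0]}$. For small $r$, therefore, $\rho<a_0$ on its first half and $\rho$ increases along its second half. So $h_r$ vanishes on it too. Its concatenation with $\beta_r$ has $g_r$-length $u_r(\alpha_r(R_0))+r^2\mathscr E_r(\beta_r)$. The part of $\gamma_r$ with the same endpoints has $g_r$-length at least $u_r(\alpha_r(R_0))+r^2\mathscr E_r(\alpha_r)$. Since $\gamma_r$ minimises, $\mathscr E_r(\alpha_r)\leq\mathscr E_r(\beta_r)$, and so
\begin{equation}\label{eq:upper}
\limsup_{r\to0}\mathscr E_r(\alpha_r)\leq\int_{a_0}^{b_0}\frac{(1/R-\eta j)^2}{2j}\de t+\frac{\pi^2}{2J_0(R_0-b_0)} .
\end{equation}

\textbf{Step 3}: a lower bound. Let $\theta_r$ be $\phi(\alpha_r)/r$ minus a constant multiple of $2\pi$, chosen so that $|\theta_r(a_0)|\leq\pi$. By \eqref{eq:ur}, along $\alpha_r$ we have
\[
\dot\theta_r=|\dot\alpha_r|\Big(\frac1r\langle\nabla\phi,w\rangle+\eta J+O(r)\Big).
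\]
Since $|\dot\alpha_r|\to1$ and $J(\alpha_r)\to j$ uniformly, this gives
\begin{equation}\label{eq:theta}
|\dot\theta_r-\eta j|\leq(1+o(1))\sqrt j\,\frac{|w|}{r}+o(1)
\end{equation}
uniformly in $t$. By \eqref{eq:upper}, the functions $\theta_r$ are bounded in $H^1$. A subsequence converges weakly in $H^1$, and uniformly, to some $\theta$. Estimate \eqref{eq:upper} also bounds
\[
\Lambda_r\int_{a_0}^{b_0}\chi(\alpha_r)\big(\cos\theta_r-\cos(t/R)\big)^2\de t .
\]
As $\Lambda_r\to\infty$ and $\chi(\gamma)>0$ on $(a_0,b_0)$, we get $\cos\theta=\cos(t/R)$ on $[a_0,b_0]$. Now $\theta$ is continuous and $0<t/R<1$. So on this interval $\theta$ is either $t/R$ or $-t/R$, up to a constant multiple of $2\pi$, and \eqref{eq:bad} forces the second alternative. By \eqref{eq:theta} and weak lower semicontinuity,
\[
\liminf_{r\to0}\mathscr E_r(\alpha_r)\geq\int_{a_0}^{b_0}\frac{(1/R+\eta j)^2}{2j}\de t
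=\int_{a_0}^{b_0}\frac{(1/R-\eta j)^2}{2j}\de t+\frac{2\eta(b_0-a_0)}{R}.
\]
In view of \eqref{eq:eta}, this contradicts \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Fix one of the countably many choices of $(Z,a,b,R)$, and a non-empty set $B$ from a countable base of $M$. Consider the metrics $g$ for which there are $y^\pm\in B$ with $G(g,y^+)\cap G(g,y^-)=\emptyset$. They form an open set, because $G$ has closed graph and $M$ is compact. This set is dense by Lemma \ref{lem:blinds}. The metrics that lie in all these sets and satisfy \textbf{[U]} are therefore residual, and they are locally-uniformly non-branching by Proposition \ref{prop:U}. Fix such a metric $g$, and let $\mu\in\Prob(M)$ be arbitrary.

For each choice of $(Z,a,b,R)$, put $\Phi(y):=\mu(G(g,y))$. If an open set $O$ contains $G(g,y)$, then it contains $G(g,y')$ for all $y'$ near $y$. Hence $\Phi$ is upper semicontinuous, and its continuity points form a residual subset of $M$. Let $y$ be one of them, and choose $y_k^\pm\to y$ with $G(g,y_k^+)\cap G(g,y_k^-)=\emptyset$. For every open $O\supset G(g,y)$,
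\[
2\Phi(y)=\lim_{k\to\infty}\mu\big(G(g,y_k^+)\cup G(g,y_k^-)\big)\leq\mu(O).
\]
Taking the infimum over $O$ gives $2\Phi(y)\leq\Phi(y)$, so $\Phi(y)=0$. We intersect these countably many residual sets and remove the atoms of $\mu$. This leaves a residual set of points $y$ with $\mu(I(y))=\mu(\{y\})=0$, which proves (i).

For such a point, let $\nu=\frac12(\mu+\delta_y)$ and $u=-\di(\cdot,y)$. The admissible plan
\[
\pi_0:=\tfrac12(\id,\id)_\#\mu+\tfrac12\,\mu\otimes\delta_y
\]
is concentrated on $\Gamma_u$. By Proposition \ref{prop:KR}, so is every optimal plan $\pi$. If $(x,x')\in\Gamma_u$ and $x'\notin\{x,y\}$, then $x'\in I(y)$. Since $\nu(I(y))=0$, the plan $\pi$ is concentrated on $\{x'=x\}\cup\{x'=y\}$. Its restriction to $\{x'\neq y\}$ is then diagonal and has second marginal $\mu/2$, so $\pi=\pi_0$. This plan splits the mass of $\mu$-almost every point, which proves (ii).
\end{proof}

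We end by collecting what the two theorems give for a single generic metric. For $E\subset M$, write
\[
E_{t,y}:=\{\gamma(t):\gamma\in\Geo(g),\ \gamma(0)\in E,\ \gamma(1)=y\}.
\]
The contraction hypotheses of \cite{CH15,Kel17} on a reference measure $\mathfrak n$, as well as $\MCP(K,N)$, imply locally a bound $\mathfrak n(E_{t,y})\geq f(t)\,\mathfrak n(E)$ with $f>0$ on $(0,1)$.

\begin{corollary}\label{cor:final}
For a residual set of $g\in\G$, the space $(M,\di_g)$ is locally-uniformly non-branching and the following statements hold.
\begin{itemize}
\item[(a)] For every $p>1$ and all $\mu,\nu\in\Prob(M)$ with $\mu\ll\m$, problem \eqref{M} has a solution, unique up to $\mu$-null sets.
\item[(b)] For $p=1$, problem \eqref{M} has no solution for a residual set of pairs of smooth positive probability densities, in the $C^\infty$ topology.
\item[(c)] No finite measure of full support on $M$ satisfies $\MCP(K,N)$ or the contraction hypotheses of \cite{CH15,Kel17}.
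\end{itemize}
\end{corollary}

\begin{proof}
Statement (a) is part of Proposition \ref{prop:U}.

For (b), apply Proposition \ref{prop:nopassage}(i) to a countable dense set of pairs of densities, and take $g$ in the intersection of the resulting residual sets. Since $\Theta_{M,\delta}$ is upper semicontinuous in the marginals, the pairs with no passage for $g$ form a dense $G_\delta$ set. The pairs of distinct densities form a dense open set. The proof of Theorem \ref{thm:main1}(i) applies to every pair in the intersection.

For (c), let $\mathfrak n$ be finite with full support. Theorem \ref{thm:main2} gives a point $y$ with $\mathfrak n(I(y))=0$. Any closed ball $E$ of positive radius that does not contain $y$ has $\mathfrak n(E)>0$, while $E_{t,y}\subset I(y)$ is $\mathfrak n$-null for all $t\in(0,1)$.
\end{proof}

\end{document}
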